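# How Long On-Policy Model Error Suffices: The Sharp Horizon for Lipschitz Models of Contracting Systems with Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how long a learned model can be rolled out when its error is small only on average under the invariant measure of the true closed loop. The true closed loop is a $\rho$-contraction of $\mathbb R^d$, and the model is $K$-Lipschitz or has a $(K-\rho)$-Lipschitz error. Both have additive standard Gaussian noise and start from the true invariant measure, and rewards lie in $[0,1]$. For $K>1$, small on-policy $L^p$ error $\epsilon$ and effective horizon $H\ge2$, the worst-case normalized return gap is

$$
\asymp\ \min\Big\{1,\ \epsilon+H\,\epsilon^{p\theta}\big(\log\tfrac1\epsilon\big)^{\frac{(p+1)\theta-1}{2}}\Big\},
\qquad
\theta=\frac{(K-\rho)(K+1)}{(K-1)(K+\rho)}>1,
$$

with constants depending only on $(\rho,K,p)$. The lower bound comes from a constant bias and a single ReLU unit. The upper bound shows that no nonlinear system, in any dimension, is worse. Mean-squared error $\epsilon^2$ therefore protects about $\epsilon^{-2\theta}$ steps, polynomially more than the $\epsilon^{-2}$ steps given by change of measure. For $K\le1$ the horizon term disappears.

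## 1 Introduction

A world model is trained on states that the real system visits, and is then run on states that it generates itself. Given enough time, noise carries a rollout into a region that had almost no weight in the training loss. If the model is unstable there, the rollout may never return. This paper computes how long that takes in the worst case.

Our starting point is *On-Policy Model Error Suffices* (henceforth OMES). It bounds the return gap of a fixed policy by the one-step error averaged under the true invariant measure. Its stochastic bound (OMES, Theorem 2) requires $\gamma(\rho+L_\psi)<1$. Here $\gamma$ is the discount, $\rho$ is the true contraction rate, and $L_\psi$ is the Lipschitz constant of the error. When $K=\rho+L_\psi$ exceeds one, this confines the horizon $H=1/(1-\gamma)$ to $H<K/(K-1)$, however accurate the model is. A small training loss does not remove the restriction, since it does not make $L_\psi$ small.

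**Main focus.** In the generality of that theorem, a bound linear in the error needs this restriction (Example 1). We ask what happens under additive Gaussian noise, the kind used in the experiments of OMES, for rollouts started in stationarity and bounded rewards. Up to an explicit logarithmic factor, a small $L^p$ error $\epsilon$ then suffices until horizon $\epsilon^{-p\theta}$ (Theorem 1) and no longer (Theorem 2). For instance, if $\rho=1/2$ and $K=3/2$, mean-squared error $\epsilon^2$ protects about $\epsilon^{-5}$ steps.

A rollout can meet a large model error as often as once in roughly $\epsilon^{-p}$ steps. The proof must therefore show that the model recovers from nearly all such encounters. Moreover, an average bound says nothing about the shape or location of the inaccurate region in high dimension. We handle both issues by constructing a set whose distance function obeys a one-dimensional recursion.

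**Extensions and examples.** In the same setting, we show that for $K\le1$ the return gap and the shift of the invariant measure are governed by $\rho$ alone as $\epsilon\to0$ (Corollary 2). For $K>1$, uniformly small residuals on $N$ held-out states certify about $N^\theta$ rollout steps, and no more (Corollary 3). Section 5 gives the extremal examples. Full proofs are in the appendix.

## 2 Related work

**Lipschitz model-based reinforcement learning.** Asadi et al. (2018) and, recently, Timor et al. (2026) bound value error by a uniform one-step error when the discount times a Lipschitz constant of the dynamics is below one. Lobel & Parr (2024) give the tight simulation lemma for uniform errors in the transition probabilities. OMES replaces uniform error by an invariant-measure average. We take from it the problem, the error function $\psi$, and the use of a coupled error recursion.

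**Perturbed Markov chains and inexact scores.** Wasserstein perturbation theory gives time-uniform bounds under uniform or Lyapunov-weighted error (Rudolf & Schweizer, 2018). Exponential moments of the error play the same role for Langevin dynamics (Yang & Wibisono, 2022). With only $L^2$ error $\epsilon$, the standard estimate from stationarity is a change of measure on paths; see Koehler et al. (2024, Section 4). It gives total variation $O(\epsilon\sqrt t)$. For reverse diffusions under a Poincaré inequality, Giapitzakis et al. (2026) improve the contribution of the score error to $O(\epsilon+t\epsilon^2)$, and ask for an analogue for Markov chains. Both estimates are vacuous beyond $t\asymp\epsilon^{-2}$.

**Negative results.** Lee et al. (2022, Appendix D) show that a Lipschitz, $L^2$-accurate score can have the wrong stationary law, by hiding a mode in the tail. Cao et al. (2026) extend the infinite-time failure to broad classes of targets. They also give high-dimensional failures from non-stationary starts.

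**Distinctions from close relatives.** *Compare with Lee et al. (2022).* Placing the error in the tail, as our lower bound does, is their idea; tail perturbations also appear in the experiments of OMES. Their upper bound counts the first visit to the inaccurate set as a failure. We follow the rollout through such visits, which is what produces an exponent $\theta>1$ and a matching bound.

*Compare with metastability theory.* For a fixed system with small noise, escape rates are classical (Freidlin & Wentzell, 2012), and our one-dimensional example is a calculation in that spirit. Our upper bound is uniform over dimensions, contractions and models.

*Compare with small-set expansion.* The first step of Lemma 1 is related to Gaussian noise stability (Borell, 1985), but concerns a nonlinear, non-reversible chain. Its second step adapts the idea of expander pruning; see Saranurak & Wang (2019).

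## 3 Problem setup

A fixed policy induces true and learned closed-loop maps $F,\hat F:\mathbb R^d\to\mathbb R^d$. Their rollouts are

$$
x_{t+1}=F(x_t)+w_{t+1},\qquad \hat x_{t+1}=\hat F(\hat x_t)+w_{t+1},
$$

where the $w_t$ are independent $N(0,I_d)$ vectors. Sharing the noise does not affect the returns

$$
J=\mathbb E\sum_{t\ge0}\gamma^t r(x_t),\qquad \hat J=\mathbb E\sum_{t\ge0}\gamma^t r(\hat x_t).
$$

Write $P(x,\cdot)=N(F(x),I_d)$, $\psi=\|\hat F-F\|$ and $H=1/(1-\gamma)$. Noise of standard deviation $\sigma$ is covered by measuring all lengths in units of $\sigma$.

### 3.1 Assumptions

**Assumption 1** (True contraction). $F$ is $\rho$-Lipschitz on $\mathbb R^d$, with $\rho\in(0,1)$.

**Assumption 2** (Bounded model expansion). $\hat F$ is Borel, and for some $K\ge1$,

$$
\|\hat F(x)-F(y)\|\le\psi(y)+K\|x-y\|\qquad\text{for all }x,y.
$$

By the triangle inequality, this holds if $\hat F$ is $K$-Lipschitz. It also holds if $\psi$ is $L_\psi$-Lipschitz with $\rho+L_\psi\le K$, which is the hypothesis of OMES. Constants below one are included by taking $K=1$. Together, Assumptions 1 and 2 imply that $\psi$ is $2K$-Lipschitz.

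**Assumption 3** (Bounded reward). $r:\mathbb R^d\to[0,1]$ is Borel.

### 3.2 The invariant measure

The kernel $P$ contracts $W_1$ and has a unique invariant probability measure $\mu$. **Throughout, $x_0=\hat x_0\sim\mu$.** Model quality is measured by $\|\psi\|_{L^p(\mu)}$. The case $p=1$ is the quantity $\bar\epsilon_\mu$ of OMES, and $p=2$ is the root mean-squared error.

For $K>1$ define

$$
\theta=\frac{(K-\rho)(K+1)}{(K-1)(K+\rho)}=1+\frac{2K(1-\rho)}{(K-1)(K+\rho)},
\qquad
\lambda(\epsilon)=\epsilon^{p\theta}\big(\log\tfrac1\epsilon\big)^{\frac{(p+1)\theta-1}{2}}.
$$

For $K=1$ put $\lambda=0$.

Let $s=(1-\rho^2)^{-1/2}$, let $Z$ denote a standard normal variable, and let $Q(z)=\mathbb P(Z>z)$. Positive constants $c,C,\epsilon_0,R_0$, and those implicit in $\asymp$ and $O(\cdot)$, depend only on $(\rho,K,p)$.

## 4 Main results

### 4.1 The sharp return-gap bound

**Theorem 1** (Upper bound). *Let Assumptions 1 to 3 hold, let $1\le p<\infty$, and suppose $\|\psi\|_{L^p(\mu)}\le\epsilon$ with $0<\epsilon\le\epsilon_0$. Then for every $d$, $t$ and $\gamma\in(0,1)$,*

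$$
\mathrm{TV}\big(\mathrm{Law}(\hat x_t),\mu\big)\le C\big(\epsilon+t\lambda(\epsilon)\big),
\qquad
(1-\gamma)|J-\hat J|\le C\big(\epsilon+H\lambda(\epsilon)\big).
\tag{1}
$$

*If $r$ is also $L_r$-Lipschitz, then*

$$
|J-\hat J|\le
\underbrace{\Big(1+\frac{C}{(\log\frac1\epsilon)^{1/4}}\Big)\frac{\gamma L_r\,\epsilon}{(1-\gamma)(1-\gamma\rho)}}_{\text{on-policy term}}
+\underbrace{\frac{C\lambda(\epsilon)}{(1-\gamma)^2}}_{\text{escape term}} .
\tag{2}
$$

**Theorem 2** (Matching lower bound). *Let $\rho\in(0,1)$, $K>1$, $1\le p<\infty$ and $F(x)=\rho x$. For every $d$, $0<\epsilon\le\epsilon_0$ and $\gamma\in[\frac12,1)$, there are a model $\hat F$ with $\|\psi\|_{L^p(\mu)}\le\epsilon$ and a 1-Lipschitz reward with values in $[0,1]$ such that*

$$
(1-\gamma)|J-\hat J|\ge c\min\{1,\ \epsilon+H\lambda(\epsilon)\}.
$$

*The model is $K$-Lipschitz, and $\hat F-F$ is bounded and $(K-\rho)$-Lipschitz.*

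To leading order, the on-policy term in (2) does not depend on $K$. The expansion of the model instead sets the rate $\lambda(\epsilon)$ at which rollouts are lost.

### 4.2 The three technical ingredients

In this subsection, Assumptions 1 and 2 hold. We also assume that for some $R\ge R_0$,

$$
\mu(\psi>1/R)\le Q(R)/2. \tag{3}
$$

Put

$$
b=(1-\rho)sR-\frac{3s}{R},\qquad b_1=b-\frac1R,\qquad \delta=\frac{2}{(1-\rho)R}.
$$

We take $R_0$ large enough that $b_1>2$.

**Lemma 1** (Core). *There is a closed set $A$ with $\mu(A^c)\le Q(R)$ such that every $x\in A$ satisfies $\psi(x)\le1/R$ and $P(x,A^c)\le Q(b)$.*

For $F(x)=\rho x$, the half-line $(-\infty,sR]$ has complement of mass $Q(R)$, and its boundary is pulled inward by $(1-\rho)sR$. Lemma 1 recovers this margin, up to $O(1/R)$, for every contraction and every shape of the inaccurate set.

Let $f(x)=\operatorname{dist}(x,A)$, $f_t=f(\hat x_t)$ and $D_t=\|\hat x_t-x_t\|$. Let $\mathcal F_t=\sigma(x_0,w_1,\dots,w_t)$.

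**Lemma 2** (Two scalar comparisons). *For every $u\ge0$,*

$$
\mathbb P(f_t>u\mid\mathcal F_{t-1})\le Q(u+b_1-Kf_{t-1})\qquad(t\ge1), \tag{4}
$$

$$
\mathbb P(f_t>u,\ D_t\le\delta)\le Q(R-\delta+u/s)\qquad(t\ge0). \tag{5}
$$

Inequality (4) compares $f_t$ with the recursion $y\mapsto(Ky-b_1+Z)_+$. For $K>1$, this recursion has an unstable point at $b_1/(K-1)$. We stop slightly below that point:

$$
T=\inf\{t\ge0:(K-1)f_t>b_1-2\}.
$$

If $K=1$, then $T=\infty$.

**Lemma 3** (Excursions before escape). *For every $t\ge0$,*

$$
\pi_t:=\mathbb P(D_t>\delta,\ T\ge t)\le CR\,Q(R),
\qquad
\mathbb E\big[f_t;\ f_t>R^{-1/2},\ T\ge t\big]\le \frac{CQ(R)}{R^2}.
$$

The three lemmas combine as follows.

**Proposition 1.** *The quantities $e_t=\mathbb E[D_t;\,T\ge t]$ satisfy $e_0=0$ and*

$$
e_{t+1}\le\big(\rho+CR^{-1/2}\big)e_t+\mathbb E_\mu\min(\psi,1)+\frac{CQ(R)}{R^2}. \tag{6}
$$

*If $K>1$, then for every integer $n\ge0$,*

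$$
\mathbb P(T<n)\le Cn\,Q(\sqrt\theta R). \tag{7}
$$

### 4.3 Proof sketch of Theorem 1

Markov's inequality gives (3) with $R^2\sim2p\log(1/\epsilon)$. Before time $T$, the learned rollout rarely strays from the true one, and (6) gives the on-policy term.

For the escape term, set

$$
v=(K^2-1)^{-1/2},\qquad \alpha=\frac{(1-\rho)s}{K-1}.
$$

An escape has two stages. The rollout first leaves the core, which by (5) costs at least as much as a Gaussian fluctuation of size $sR$ at variance $s^2$. It must then cover a further distance of about $\alpha R$ to the unstable point. The future noise available for this, $\sum_{i\ge1}K^{-i}Z_i$, has variance $v^2$. An overshoot in the first stage helps the second, so both the distances and the variances add. Since $s+\alpha=s\frac{K-\rho}{K-1}$ and $s^2+v^2=s^2\frac{K^2-\rho^2}{K^2-1}$,

$$
\frac{(s+\alpha)^2}{s^2+v^2}=\theta. \tag{8}
$$

This gives the rate $Q(\sqrt\theta R)\asymp\lambda(\epsilon)$. Lemma 3 ensures that earlier excursions do not raise it. Appendix A contains the complete argument.

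### 4.4 Consequences

**Corollary 1** (Exact horizon). *Fix $\rho$, $K>1$ and $p$. For $0<\epsilon\le\epsilon_0$ and $H\ge2$, the supremum of $(1-\gamma)|J-\hat J|$ over all instances of Theorem 1 is of order $\min\{1,\epsilon+H\lambda(\epsilon)\}$. It tends to zero with $\epsilon$ if and only if $H\lambda(\epsilon)\to0$.*

This is Theorems 1 and 2 combined. The next two corollaries are proved in Appendix C.

**Corollary 2** (Up to and including the threshold). *Let Assumptions 1 and 2 hold with $K=1$, and let $\bar\epsilon_\mu\le\epsilon$ with $0<\epsilon\le\epsilon_0$. For Lipschitz rewards with values in $[0,1]$, inequality (2) holds at every horizon with no escape term. Any invariant probability measure $\hat\mu$ of the learned chain satisfies*

$$
W_1(\mu,\hat\mu)\le\Big(1+\frac{C}{(\log\frac1\epsilon)^{1/4}}\Big)\frac{\epsilon}{1-\rho}.
$$

The corresponding bound for noiseless maps (OMES, Theorem 3) has denominator $1-\rho-L_\psi$, which vanishes at the threshold.

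**Corollary 3** ($N$ samples certify about $N^\theta$ steps). *Fix $F,\hat F$ satisfying Assumptions 1 and 2 with $K>1$. Let $\tau_N$ be the largest value of $\psi$ on $N$ independent samples from $\mu$. Let $\eta\in(0,1)$, and suppose $n=N/\log(1/\eta)\ge C$. With probability at least $1-\eta$, if $\tau_N\le(2\log n)^{-1/2}$, then for all $t$,*

$$
\mathrm{TV}\big(\mathrm{Law}(\hat x_t),\mu\big)\le C\Big(\tau_N+\frac1n+\frac{t\,(\log n)^{(\theta-1)/2}}{n^\theta}\Big).
$$

*Conversely, for each large $N$ there is such a pair for which $\tau_N=0$ with probability at least $1/2$, while the total variation distance is at least $c$ for all $t\ge N^\theta(\log N)^{-(\theta-1)/2}$.*

## 5 Examples

**Example 1: without noise, the condition of OMES is sharp.** Let $K>\rho$ and $\epsilon\le1-\rho$. On $[0,1]$, with no noise, take

$$
F(x)=\rho x,\qquad \hat F(x)=\rho x+\min\{\epsilon+(K-\rho)x,\ 1-\rho\},\qquad r(x)=x.
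$$

Then $\mu=\delta_0$, $\bar\epsilon_\mu=\epsilon$, and $\psi$ is $(K-\rho)$-Lipschitz. We have $\hat x_t\le\epsilon\sum_{j<t}K^j$, with equality for each fixed $t$ once $\epsilon$ is small. Hence

$$
\lim_{\epsilon\to0}\frac{|J-\hat J|}{\epsilon}=
\begin{cases}\dfrac{\gamma}{(1-\gamma)(1-\gamma K)},&\gamma K<1,\\[2mm] \infty,&\gamma K\ge1.\end{cases}
$$

The finite value is exactly the leading coefficient in OMES, Theorem 2, with mixing rate $\rho$. For $K>1$ the rollout reaches $1-\rho$ within $O(\log(1/\epsilon))$ steps. Gaussian noise thus lengthens the worst-case horizon from logarithmic to polynomial.

**Example 2: a constant bias attains the on-policy term.** Restore the noise, and take $F(x)=\rho x$ and $\hat F(x)=\rho x+\epsilon$ on $\mathbb R$. Then $\hat x_t-x_t=\epsilon\sum_{j<t}\rho^j$ and $W_1(\mu,\hat\mu)=\epsilon/(1-\rho)$. For $r(x)=\min\{1,(\frac12+L_rx)_+\}$ and $\epsilon\to0$,

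$$
\hat J-J\sim\mu\Big(|x|<\frac1{2L_r}\Big)\,\frac{\gamma L_r\epsilon}{(1-\gamma)(1-\gamma\rho)}.
$$

Since $L_r$ can be small, the leading factor $1$ in (2) cannot be lowered. Neither can the one in Corollary 2.

**Example 3: one ReLU unit attains the escape term.** For $K>1$ take

$$
F(x)=\rho x,\qquad \hat F(x)=\rho x+(K-\rho)(x-sR)_+ . \tag{9}
$$

Here $\mu=N(0,s^2)$, and the model is exact outside a set of mass $Q(R)$.

**Proposition 2.** *In (9), let $R\ge R_0$, $k_0=\lceil\log_K(3R^3)\rceil$ and $r(x)=\min\{1,(x-R^2)_+\}$. Then $r(\hat x_n)\ge r(x_n)$ for all $n$, and*

$$
\mathbb E\big[r(\hat x_n)-r(x_n)\big]\ge c\min\{1,\ nQ(\sqrt\theta R)\}\qquad\text{for all }n\ge2k_0 .
$$

Appendix B proves this and deduces Theorem 2.

## 6 Limitations and extensions

We treat a fixed policy and bounded rewards, with additive isotropic Gaussian noise that the model reproduces exactly. The state space is $\mathbb R^d$, whereas OMES works on a compact region. Our constants are independent of dimension, but they are not uniform as $\rho\uparrow1$ or $K\downarrow1$, and we have not optimized $\epsilon_0$.

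If the common initial law has density at most $M$ with respect to $\mu$, the return-gap bounds hold with an extra factor $M$. This is because the proof bounds expectations of nonnegative functions of the coupled paths. Arbitrary initial states cannot be allowed: started at its unstable point, the model (9) runs away with probability at least $1/2$.

Theorem 1 also applies to the unadjusted Langevin algorithm for a smooth, $m$-strongly convex potential and a small fixed step size, with errors measured under the invariant law of the discretized chain. If the score error is $\Lambda$-Lipschitz with $\Lambda>m$, then $\theta\to\Lambda/(\Lambda-m)$ as the step size tends to zero. The constants depend on the step size, so we do not claim a continuous-time theorem.

## 7 Conclusion

For contracting systems with Gaussian noise, started in stationarity, the horizon protected by a small on-policy error is determined by the true contraction rate and the expansion of the model. It is unlimited for $K\le1$ and of order $1/\lambda(\epsilon)$ for $K>1$. Lowering the Lipschitz constant of a model therefore improves the exponent of its guaranteed horizon, even when the model remains expansive.

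## A Full proof of Theorem 1

### A.1 Gaussian preliminaries

For $z$ bounded below by a positive constant and $u\ge0$, we use the standard estimates

$$
Q(z)\asymp z^{-1}e^{-z^2/2},\qquad Q(z+u)\le e^{-zu}Q(z),\qquad Q(z-u)\ge e^{zu-u^2/2}Q(z). \tag{10}
$$

In particular, $Q(z+O(1/z))\asymp Q(z)$ for large $z$.

For $u\ge0$, let $\beta_u(q)=Q(Q^{-1}(q)-u)$, extended continuously to $[0,1]$. Its derivative is $\exp(uQ^{-1}(q)-u^2/2)$, so it is increasing and concave. For a standard Gaussian vector $W$ and a Borel set $S$,

$$
\mathbb P(\operatorname{dist}(W,S)\le u)\ge\beta_u\big(\mathbb P(W\in S)\big), \tag{11}
$$

$$
\mathbb P(y'+W\in S)\le\beta_{\|y-y'\|}\big(\mathbb P(y+W\in S)\big). \tag{12}
$$

Inequality (11) is Gaussian isoperimetry (Borell, 1975; Sudakov & Tsirelson, 1978). Inequality (12) is the Neyman–Pearson lemma for a Gaussian shift; see Dong et al. (2022).

For $t\ge1$, the distance $D_t=\|\hat F(\hat x_{t-1})-F(x_{t-1})\|$ and the event $\{T\ge t\}$ are $\mathcal F_{t-1}$-measurable. Given $\mathcal F_{t-1}$, the two states are unit-covariance Gaussians whose means are $D_t$ apart. Hence, for Borel $\varphi$ with values in $[0,1]$,

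$$
\big|\mathbb E[\varphi(\hat x_t)-\varphi(x_t)\mid\mathcal F_{t-1}]\big|\le\min(1,D_t). \tag{13}
$$

The invariant measure inherits isoperimetry:

$$
\mu\big(\operatorname{dist}(\cdot,S)\le su\big)\ge\beta_u(\mu(S)). \tag{14}
$$

To see this, run the true chain from $0$ for $n$ steps. Changing each $w_j$ by $\Delta_j$ moves the final state by at most $\sum_j\rho^{n-j}\|\Delta_j\|\le s(\sum_j\|\Delta_j\|^2)^{1/2}$. By (11), its law $\mu_n$ satisfies (14). Coupling with the stationary chain as in (13) gives $\mathrm{TV}(\mu_n,\mu)\le\mathbb E\min(1,\rho^n\|x_0\|)\to0$, so (14) passes to the limit.

### A.2 Proof of Lemma 1 (core)

*Step 1: few states lead into a small set.* We claim that for Borel $S$,

$$
\mu(S)\le Q(R)\quad\Longrightarrow\quad\mu(S')\le Q(R)/2,\qquad\text{where }S'=\{x:P(x,S)>Q(b)\}. \tag{15}
$$

If $S$ is Lebesgue-null, then $S'$ is empty. Otherwise $g(x)=Q^{-1}(P(x,S))$ is finite, and it is $\rho$-Lipschitz by (12).

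Suppose $\mu(S')>Q(R)/2$. By (10), $\mu(S')\ge Q(R_1)$ with $R_1=R+1/R$. Since $g<b$ on $S'$, inequality (14) gives

$$
\mu(g\le z)\ge Q\Big(R_1-\frac{z-b}{\rho s}\Big)\qquad(z\ge b).
$$

Let $Z_1,Z_2$ be independent standard normals, independent of $x_0$. The variable $U=Z_1/s+\rho Z_2$ is also standard normal. Put $a=\rho R_1+b/s$, so that $a\le R-2/R$. By invariance,

$$
\mu(S)=\mathbb E_\mu Q(g)=\mathbb P(g(x_0)\le Z_1)
\ge\mathbb P\Big(Z_1\ge b,\ Z_2\ge R_1-\frac{Z_1-b}{\rho s}\Big)
=\mathbb P(Z_1\ge b,\ U\ge a).
$$

Given $U$, the variable $Z_1$ is Gaussian with mean $U/s$. Also $a/s-b=\rho(R_1/s-\rho b)\ge0$, because $R_1/s\ge(1-\rho^2)sR\ge b\ge0$. Thus $\mathbb P(Z_1\ge b\mid U)\ge1/2$ on $\{U\ge a\}$. For $R\ge2$ we obtain

$$
\mu(S)\ge\tfrac12Q(R-2/R)\ge\tfrac12e^{2-2/R^2}Q(R)>Q(R).
$$

This contradiction proves (15).

*Step 2: pruning.* Define

$$
B_0=\{\psi>1/R\},\qquad B_{k+1}=B_0\cup\{x:P(x,B_k)>Q(b)\}.
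$$

These sets are open, since $\psi$ and $x\mapsto P(x,B_k)$ are continuous. They increase with $k$, by induction. By (3), (15) and induction, $\mu(B_k)\le Q(R)$ for every $k$.

Let $A$ be the complement of $\bigcup_kB_k$. It is closed, $\mu(A^c)\le Q(R)$, and $\psi\le1/R$ on $A$. If $x\in A$, then $P(x,B_k)\le Q(b)$ for all $k$, and therefore $P(x,A^c)\le Q(b)$. $\square$

### A.3 Proof of Lemma 2 (scalar comparisons)

Fix $x$ and a nearest point $y\in A$. Assumption 2 gives $\|\hat F(x)-F(y)\|\le1/R+Kf(x)$. By Lemma 1 and (12),

$$
\mathbb P(\hat F(x)+W\notin A)\le Q(b_1-Kf(x)).
$$

Applying (11) to the set $A-\hat F(x)$ proves (4).

For (5), let $S=\{f>u\}$. Applying (14) to $A$ gives $\mu(S)\le Q(R+u/s)$, which settles $t=0$. For $t\ge1$, use (12), concavity and stationarity:

$$
\mathbb P(\hat x_t\in S,\ D_t\le\delta)\le\mathbb E\,\beta_\delta\big(P(x_{t-1},S)\big)\le\beta_\delta(\mu(S))\le Q(R-\delta+u/s).\qquad\square
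$$

### A.4 Proof of Lemma 3 (excursions)

Lemma 1, the Lipschitz bound on $\psi$, and contraction give

$$
\psi\le1/R+2Kf,\qquad D_{t+1}\le\rho D_t+\psi(\hat x_t). \tag{16}
$$

For $a\in[0,1]$, put $V_a(y)=e^y\mathbf 1\{y>a\}$ and $m_t(a)=\mathbb E[V_a(f_t);\,T\ge t]$. By (5) and (10),

$$
\mathbb E[V_a(f_t);\,D_t\le\delta]
\le e^aQ(R-\delta+a/s)+\int_a^\infty e^uQ(R-\delta+u/s)\,du
\le CQ(R)e^{-aR/(2s)}.
$$

Here we used $Q(R-\delta)\le CQ(R)$ and $(R-\delta)/s-1\ge R/(2s)\ge1$.

Let $t\ge1$. On $\{T\ge t\}$ we have $Kf_{t-1}-b_1\le f_{t-1}-2$. The function $V_a$ is nondecreasing and $V_a(y_+)\le e^y$. So, on this event, (4) gives

$$
\mathbb E[V_a(f_t)\mid\mathcal F_{t-1}]\le e^{Kf_{t-1}-b_1+1/2}\le\tfrac14V_a(f_{t-1})+\kappa,
\qquad \kappa:=e^{K-b_1+1/2}\le e^{-cR}.
$$

The first term covers $f_{t-1}>a$, since $e^{-3/2}<1/4$. The second covers $f_{t-1}\le a$. Split according to the $\mathcal F_{t-1}$-measurable event $\{D_t\le\delta\}$ to obtain

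$$
m_t(a)\le CQ(R)e^{-aR/(2s)}+\tfrac14m_{t-1}(a)+\kappa\pi_t. \tag{17}
$$

This also holds for $t=0$, with $m_{-1}=0$ and $\pi_0=0$.

Unrolling (16) gives $D_t\le\delta/2+2K\sum_{j<t}\rho^{t-1-j}f_j$. By Markov's inequality and $y\le V_0(y)$,

$$
\pi_t\le2KR\max_{j<t}m_j(0).
$$

Take $R_0$ so large that $2KR\kappa\le1/4$. Then (17) gives $m_t(0)\le CQ(R)+\frac12\max_{j<t}m_j(0)$. By induction $m_t(0)\le2CQ(R)$ for all $t$, which proves the bound on $\pi_t$.

Now insert that bound into (17) with $a=R^{-1/2}$:

$$
m_t(R^{-1/2})\le CQ(R)\big(e^{-\sqrt R/(2s)}+Re^{-cR}\big)\le CQ(R)/R^2 .
$$

This proves the second claim. $\square$

### A.5 Proof of Proposition 1

*The error recursion.* Let $\ell=1/R+2KR^{-1/2}$, which is at most $1$ for large $R$. By (16),

$$
\psi\le\min(\psi,\ell)+2Kf\,\mathbf 1\{f>R^{-1/2}\}.
$$

Apply (13) to $\min(\psi,\ell)/\ell$, and apply Lemma 3 to the second term. Since $x_t\sim\mu$,

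$$
\mathbb E[\psi(\hat x_t);\,T\ge t]\le\mathbb E_\mu\min(\psi,1)+\ell e_t+CQ(R)/R^2 .
$$

For $t=0$ the same bound holds because $\hat x_0=x_0$. Now (16) and $\{T\ge t+1\}\subseteq\{T\ge t\}$ give (6).

*The escape rate.* Let $K>1$. Put

$$
y_*=\frac{b_1}{K-1}=\alpha R+O(1/R),\qquad h(y)=Q\Big(\frac{y_*-y}{v}\Big).
$$

Since $y_*+b_1=Ky_*$ and $1+v^2=K^2v^2$,

$$
\mathbb E\,h(Ky-b_1+Z)=Q\Big(\frac{K(y_*-y)}{\sqrt{1+v^2}}\Big)=h(y).
$$

Let $V(y)=h(y)\mathbf 1\{y>0\}$. This function is nondecreasing, and $V(y_+)\le h(y)$. By (4),

$$
\mathbb E[V(f_t)\mid\mathcal F_{t-1}]\le h(f_{t-1})\le V(f_{t-1})+h(0).
$$

Use this on $\{D_t>\delta\}$, and drop the term $-V(f_{t-1})$ on $\{D_t\le\delta\}$. For $t\ge1$ this yields

$$
\mathbb E\big[V(f_t)-V(f_{t-1});\,T\ge t\big]\le\mathbb E[V(f_t);\,D_t\le\delta]+h(0)\pi_t. \tag{18}
$$

By (5), $f_t\mathbf 1\{D_t\le\delta\}$ is stochastically dominated by $s(Z-R+\delta)_+$. Hence, by (8) and (10),

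$$
\mathbb E[V(f_t);\,D_t\le\delta]\le\mathbb E\,h\big(s(Z-R+\delta)\big)
=Q\Big(\frac{sR-s\delta+y_*}{\sqrt{s^2+v^2}}\Big)\le CQ(\sqrt\theta R).
$$

This includes $t=0$, so it also bounds $\mathbb EV(f_0)$.

Cauchy–Schwarz applied to (8) gives $\theta\le1+\alpha^2/v^2$. By Lemma 3,

$$
h(0)\pi_t\le CQ(\alpha R/v)\,R\,Q(R)\le\frac CR\,e^{-(1+\alpha^2/v^2)R^2/2}\le CQ(\sqrt\theta R).
$$

Summing (18) gives $\mathbb EV(f_{\min(T,n-1)})\le CnQ(\sqrt\theta R)$ for $n\ge1$. On $\{T<n\}$ we have $f_T>y_*-2/(K-1)>0$, so

$$
V(f_T)\ge Q\Big(\frac{2}{(K-1)v}\Big)\ge c.
$$

This proves (7). $\square$

### A.6 Completion of the proof

Choose $R$ so that $Q(R)=2(\epsilon R)^p$. For small $\epsilon$ we have $R\ge R_0$, and Markov's inequality gives (3). By (10), $e^{-R^2/2}\asymp\epsilon^pR^{p+1}$. Thus $R^2\asymp\log(1/\epsilon)$, and for $K>1$,

$$
Q(\sqrt\theta R)\asymp R^{-1}\big(\epsilon^pR^{p+1}\big)^\theta\asymp\lambda(\epsilon). \tag{19}
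$$

So $\mathbb P(T<t)\le Ct\lambda(\epsilon)$ for every $K\ge1$.

Since $\epsilon R\le1$, we have $Q(R)/R^2\le2\epsilon/R$. Also $\mathbb E_\mu\psi\le\epsilon$. Put $\rho'=\rho+CR^{-1/2}$, which is at most $(1+\rho)/2$ for small $\epsilon$. Then (6) gives

$$
e_t\le(1+C/R)\,\epsilon\sum_{j<t}(\rho')^j. \tag{20}
$$

By (13),

$$
\mathrm{TV}(\mathrm{Law}(\hat x_t),\mu)\le\mathbb E\min(1,D_t)\le e_t+\mathbb P(T<t).
$$

This proves the first part of (1). Summing with weights $(1-\gamma)\gamma^t$ proves the second.

For a Lipschitz reward, $\mathbb E|r(\hat x_t)-r(x_t)|\le L_re_t+\mathbb P(T<t)$. Therefore

$$
|J-\hat J|\le\frac{(1+C/R)\gamma L_r\epsilon}{(1-\gamma)(1-\gamma\rho')}+\frac{C\lambda(\epsilon)}{(1-\gamma)^2}.
$$

Finally, $(1-\gamma\rho)/(1-\gamma\rho')\le1+CR^{-1/2}$ uniformly in $\gamma$, which gives (2). $\square$

## B Proof of the lower bound

### B.1 Proof of Proposition 2

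Let $x_*=(s+\alpha)R$. The model (9) can be written as

$$
\hat F(x)=\max\{\rho x,\ x_*+K(x-x_*)\}.
$$

The first branch gives $\hat x_t\ge x_t$ by induction, so $r(\hat x_t)\ge r(x_t)$.

*Step 1: a sufficient condition for escape.* Extend the noise to all integer times, and realize $x_t=\sum_{j\ge0}\rho^jw_{t-j}$. Put

$$
\xi_t=\sum_{i\ge1}K^{-i}w_{t+i},\qquad Y_t=x_t+\xi_t,\qquad \hat Y_t=\hat x_t+\xi_t\ge Y_t .
$$

Since $K\xi_t=w_{t+1}+\xi_{t+1}$, the second branch gives

$$
\hat Y_{t+1}-x_*\ge K(\hat Y_t-x_*).
$$

Let $E_t=\{Y_t>x_*+1/R\}$. If $E_t$ occurs for some $0\le t\le n-k_0$, then $\hat Y_n\ge K^{k_0}/R\ge3R^2$.

*Step 2: its probability.* The sequence $(Y_t)$ is stationary and centered Gaussian, with variance $s^2+v^2$. By (8) and (10), $q:=\mathbb P(E_t)\asymp Q(\sqrt\theta R)$. Its moving-average coefficients are nonnegative and summable, so

$$
\sum_{k\in\mathbb Z}|\mathrm{Corr}(Y_0,Y_k)|=\frac{\big(\frac1{1-\rho}+\frac1{K-1}\big)^2}{s^2+v^2}\le C .
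$$

Gebelein's (1941) inequality states that square-integrable functions of two jointly Gaussian real variables have absolute correlation at most that of the variables themselves. Hence $\mathrm{Cov}(\mathbf 1_{E_0},\mathbf 1_{E_k})\le q\,|\mathrm{Corr}(Y_0,Y_k)|$.

Let $M=\sum_{t=0}^{n-k_0}\mathbf 1_{E_t}$. Then $\mathbb EM\ge nq/2$ and $\mathrm{Var}\,M\le C\,\mathbb EM$. By Cauchy–Schwarz,

$$
\mathbb P(M>0)\ge\frac{(\mathbb EM)^2}{\mathbb EM^2}\ge c\min\{1,nq\}.
$$

*Step 3: the reward.* On $\{M>0,\ \xi_n\le R^2\}$ we have $r(\hat x_n)=1$. On $\{x_n\le R^2\}$ we have $r(x_n)=0$. Therefore

$$
\mathbb E[r(\hat x_n)-r(x_n)]\ge c\min\{1,nq\}-Q(R^2/v)-Q(R^2/s).
$$

The last two terms are $o(q)$ as $R\to\infty$. $\square$

### B.2 Proof of Theorem 2

It suffices to treat $d=1$. In higher dimensions, the perturbation acts on the first coordinate only, and the reward reads that coordinate.

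Take the model of Example 2 with $r(x)=\min\{1,x_+\}$. For $t\ge1$ we have $\hat x_t\ge x_t+\epsilon$. For $\epsilon\le1/2$ it follows that

$$
(1-\gamma)(\hat J-J)\ge\gamma\epsilon\,\mu([0,\tfrac12])\ge c\epsilon. \tag{21}
$$

For the model (9), inequality (10) gives

$$
\mathbb E_\mu\psi^p=\big((K-\rho)s\big)^p\int_0^\infty pu^{p-1}Q(R+u)\,du\le\frac{C_1Q(R)}{R^p},
$$

where $C_1=((K-\rho)s)^p\,\Gamma(p+1)$. Choose $R$ so that the right side equals $\epsilon^p$. As in (19), $Q(\sqrt\theta R)\asymp\lambda(\epsilon)$.

Suppose first that $H<2k_0$. Since $p\theta>1$ and $k_0=O(\log\log(1/\epsilon))$, we have $H\lambda(\epsilon)\le\epsilon$ for small $\epsilon$. Then (21) suffices.

If $H\ge2k_0$, sum Proposition 2 over $n\ge\lceil H\rceil$. The remaining terms are nonnegative, and $\gamma^{\lceil H\rceil}\ge1/8$, so

$$
(1-\gamma)(\hat J-J)\ge c\min\{1,H\lambda(\epsilon)\}. \tag{22}
$$

The larger of (21) and (22) gives the stated bound.

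To make the error in (9) bounded, cap it at a finite level. This preserves both Lipschitz bounds and does not increase $\psi$. As the level tends to infinity, each $\hat x_t$ almost surely eventually equals its uncapped value. The returns converge by dominated convergence, so a sufficiently high cap retains half of (22). $\square$

## C Proofs of the corollaries

### C.1 Proof of Corollary 2

The first claim is Theorem 1 with $p=1$ and $\lambda=0$. Since $T=\infty$, inequality (20) gives

$$
W_1(\mu,\mathrm{Law}(\hat x_t))\le e_t\le\frac{(1+CR^{-1/2})\,\epsilon}{1-\rho}\qquad\text{for all }t.
$$

Doob's theorem states that a chain with an invariant probability measure and mutually equivalent transition probabilities converges to that measure in total variation from every start (Kulik & Scheutzow, 2015). It applies here because the learned transitions are nondegenerate Gaussians. Lower semicontinuity of $W_1$ under weak convergence completes the proof. $\square$

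### C.2 Proof of Corollary 3

Let $u_*=\inf\{u:\mu(\psi>u)\le1/n\}$. Then $\mu(\psi>u_*)\le1/n\le\mu(\psi\ge u_*)$. Hence $\tau_N\ge u_*$ except with probability at most $(1-1/n)^N\le\eta$. When $\tau_N\ge u_*$, we have $\mu(\psi>\tau_N)\le1/n$.

Choose $R$ with $Q(R)=2/n$. Then $R\le\sqrt{2\log n}$, so the hypothesis on $\tau_N$ implies (3). Moreover,

$$
\mathbb E_\mu\min(\psi,1)\le\tau_N+1/n,
\qquad
Q(\sqrt\theta R)\asymp Q(R)^\theta R^{\theta-1}\asymp n^{-\theta}(\log n)^{(\theta-1)/2}.
$$

Proposition 1 and (13) give the upper bound, as in Section A.6.

For the converse, take (9) with $Q(R)=1/(2N)$. By a union bound, all $N$ residuals vanish with probability at least $1/2$. For $t\ge N^\theta(\log N)^{-(\theta-1)/2}$ and large $N$, we have $t\ge2k_0$ and $tQ(\sqrt\theta R)\ge c$. Proposition 2 then gives the lower bound on total variation. $\square$
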